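# Log-Linear Conditional Models Without a Uniform Lower Bound on the Density

Claude

*Autonomous unpublished manuscript*

Let $f$ be the conditional density of $Y\in[0,1]^N$ given $X\in[0,1]^M$, where the density of $X$ is bounded away from zero and infinity. Suppose that $\log f$ is a normalizing function of $x$ plus a sum of functions of at most $d$ variables, $2\le d\le M+N$, and that $f$ lies in a sufficiently large Hölder ball of smoothness $p>0$. No common lower bound is imposed on $f$. We show that the minimax $L_\infty$ rate is $(n^{-1}\log n)^{p/(2p+d')}$ with $d'=\max(d,M+N-p)$, so that the model saves at most $p$ dimensions. Through the normalizing function, dependence on $M$ persists even at a point where $f\ge1$. If $N=1$, $d=2$ and $M>p+1$, the minimax exponent at such a point is the smaller of $p/(2p+2)$ and $p(2p+M+1)/[(2p+M)(p+M+1)]$. Nevertheless, the minimax $L_q$ rate is $n^{-p/(2p+d)}$ for all $M$ and $N$ when $1\le q<2+d/p$. For each $q>2+d/p$ this fails once $M+N$ is large.

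*AMS subject classifications.* Primary 62G07; secondary 62C20, 62G20.

*Key words and phrases.* Conditional density, interaction model, normalizing function, minimax lower bound, marginal integration.

## 1. Introduction

Take one response $Y$ and covariates $X_1,\dots,X_M$, all with values in $[0,1]$, and suppose that
$$\log f(y\mid x)=\varphi_0(x)+\varphi_1(x_1,y)+\cdots+\varphi_M(x_M,y).\tag{1}$$
The term $\varphi_0$ involves every covariate, but the other terms determine it, because $f(\cdot\mid x)$ integrates to one. Stone (1991) proved that if the log joint density is bounded and the components have smoothness $p>1$, then spline maximum likelihood estimates $\log f$ in $L_2$ at the two-dimensional rate, whatever the value of $M$. With $N$ responses and terms in at most $d$ variables, his rate is $n^{-p/(2p+d)}$ for $p>d/2$.

Two extensions suggest themselves. First, informative covariates make some pairs $(x,y)$ very unlikely, so one would like error bounds that do not deteriorate as $\inf f$ tends to zero. It is then natural to measure the smoothness of $f$ rather than that of its logarithm. Second, a fitted conditional density is used at one $x$ at a time, so one would like pointwise and uniform bounds. Stone mentions these only for the saturated model.

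Here we determine how far the freedom from $M+N$ survives these extensions. It survives the first in $L_2$, but it does not survive the two together. There are two obstructions.

The first is that (1) allows $f(y\mid\cdot)$, for $y$ in some interval, to be close to a product of $M$ narrow bumps. Such a product occupies a small cube, and observations outside the cube say almost nothing about its height. This obstruction turns out to account exactly for the deterioration of the $L_\infty$ rate.

One might hope that the damage is confined to places where $f$ is small. The second obstruction, which belongs specifically to conditional models, shows otherwise. Many short intervals of unlikely responses can each carry either a wide bump or a narrow one. When each interval receives only a few observations, the wide bumps conceal the narrow ones. The total mass of the narrow bumps still changes $\varphi_0$, and hence the density at the likely responses. This leads to a different exponent, which we show to be sharp for (1).

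## 2. Statement of Results

Let $M\ge0$ and $N\ge1$, set $L=M+N$, and let $2\le d\le L$. Write $z=(x,y)\in[0,1]^L$ and $f(z)=f(y\mid x)$. For $s\subset\{1,\dots,L\}$, let $z_s$ and $z_{-s}$ be the coordinates in and outside $s$. Let $\mathcal S$ consist of the sets $s$ having at most $d$ members, at least one of which exceeds $M$.

Write $p=m+\beta$, with $m\ge0$ an integer and $0<\beta\le1$. Let $[h]_p$ be the largest $\beta$-Hölder constant of a derivative of $h$ of order $m$. Let $\|h\|_{(p)}$ be the maximum of $[h]_p$ and the sup norms of the derivatives of orders $0,\dots,m$.

Fix a $C^\infty$ density $f_0$ on $[0,1]$ that is at least $3/2$ on $[0,1/2]$ and vanishes on $[0.6,1]$. Fix $B>\|f_0\|_{(p)}$. This ensures that the Hölder ball of radius $B$ contains densities that come close to zero.

CONDITION 1. The density of $X$ satisfies $B^{-1}\le f_X\le B$.

CONDITION 2. $\|f\|_{(p)}\le B$, and $\varphi=\log f$ equals $\varphi_0(x)+\sum_{s\in\mathcal S}\varphi_s(z_s)$ for some real-valued functions $\varphi_0$ and $\varphi_s$.

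Let $\mathcal F$ be the class of conditional densities satisfying Condition 2. Each member is positive and continuous, so its logarithm is bounded, as Stone requires. The bound is not uniform over $\mathcal F$.

Given a random sample $(X_i,Y_i)$, $1\le i\le n$, set
$$R_\infty=\inf_{\hat f}\sup E\|\hat f-f\|_\infty,\qquad R_q=\inf_{\hat f}\sup\big(E\|\hat f-f\|_q^q\big)^{1/q},\quad 1\le q<\infty.$$
The suprema are over all distributions satisfying Conditions 1 and 2. The positive constants $c$ and $C$, and those implicit in $\asymp$, depend only on $M,N,d,p,B$. Throughout, $n$ is sufficiently large.

THEOREM 1. *Under Conditions 1 and 2,*
$$R_\infty\asymp\Big(\frac{\log n}{n}\Big)^{p/\max(2p+d,\;p+M+N)}.$$

Next, fix $z_0=(x_0,y_0)$ and impose the further restriction $f(y_0\mid x_0)\ge1$. Let $R_{\rm den}$ and $R_{\rm mean}$ be the resulting minimax root mean squared errors for $f(y_0\mid x_0)$ and $\int y_1f(y\mid x_0)\,dy$. Set
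$$\gamma=\frac{p(2p+M+1)}{(2p+M)(p+M+1)}.$$

THEOREM 2. *Under Conditions 1 and 2 with $M\ge1$,*
$$R_{\rm den}\ge c\big(n^{-p/(2p+d)}+n^{-\gamma}\big),\qquad R_{\rm mean}\ge cn^{-\gamma}.$$
*If $N=1$, $d=2$ and $M>p+1$, then also*
$$R_{\rm den}\le C\big(n^{-p/(2p+2)}+n^{-\gamma}(\log n)^{1/6}\big),\qquad R_{\rm mean}\le Cn^{-\gamma}(\log n)^{1/6}.$$

Finally, let $\|h\|^2=\int h^2ff_X$, which is the norm used by Stone, and set $R_{\log}=\inf_{\hat\varphi}\sup(E\|\hat\varphi-\varphi\|^2)^{1/2}$.

THEOREM 3. *Under Conditions 1 and 2,*
$$R_q\asymp n^{-p/(2p+d)}\quad\text{for }1\le q<2+d/p,\qquad R_{\log}\asymp n^{-p/(2p+2d)}.$$
*For every finite $q\ge1$,*
$$R_q\ge c\,n^{-[p+(L-d)/q]/(p+L)}.\tag{2}$$

The exponent in (2) tends to $1/q$ as $L\to\infty$, which gives the following consequence.

COROLLARY 1. *If $q>2+d/p$, then for all sufficiently large $M+N$ the rate $n^{-p/(2p+d)}$ cannot be attained in $L_q$ uniformly under Conditions 1 and 2.*

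For example, take (1) with $p=2$ and $M=10$. The optimal exponent for $f$ is $1/3$ in $L_2$, $15/91$ at a point where $f\ge1$, and $2/13$ in $L_\infty$. With no structural assumption, the $L_\infty$ exponent is $2/15$.

All the lower bounds hold with $X$ uniform and $\log f$ infinitely differentiable. They are minimax statements and do not contradict Stone's theorem, which concerns a fixed distribution. Unlike that theorem, our upper bounds require the model to be correct. The estimates use $p$ and $B$ and are not designed for computation. We do not determine $R_q$ in general for $2+d/p\le q<\infty$, nor whether the lower bounds in Theorem 2 are sharp when $N>1$ or $d>2$.

Stone (1994) and Huang (2001) developed the spline theory further for bounded log-densities. For conditional densities that may be small, Li, Neykov and Balakrishnan (2022) and Norets and Stenborg Petterson (2026) obtain integrated rates without interaction structure, and Bilodeau, Foster and Roy (2023) give general entropy bounds.

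The work closest to Theorem 3 concerns $M=0$. Without assuming positivity, Györfi, Kontorovich and Weiss (2023) treat Lipschitz densities on trees, and Vandermeulen, Tai and Aragam (2024) treat general graphs, with an $L_1$ rate governed by graph resilience. For positive Lipschitz densities, Vandermeulen, Tai and Aragam (2025) obtain, up to logarithms, the $L_1$ rate determined by the largest clique. Bos and Schmidt-Hieber (2024) assume that the factors themselves are smooth. Theorem 3 covers every $p$, has no logarithmic loss, and needs neither a common lower bound nor bounds on the factors. We know of no earlier counterpart of Theorems 1 and 2.

Several ideas below are borrowed. The effect of small densities on rates in unstructured problems is due to Birgé (1986); see also Patschkowski and Rohde (2016). The lower bound for $R_{\log}$ is an instance of that effect. The upper bound in Theorem 1 localizes the marginal integration method of Linton and Nielsen (1995). That method needs smoothness increasing with the number of variables, a requirement that Horowitz and Mammen (2004) removed for additive regression with a link. Theorem 1 shows that over $\mathcal F$ no method can remove it. The proof of Theorem 3 combines minimum distance estimation [Yatracos (1985)] with a discretization that preserves algebraic structure, as Vandermeulen and Ledent (2021) did for low-rank densities. For the lemmas of Fano and Assouad and the method of two mixtures, see Tsybakov (2009).

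## 3. Proof of Theorem 1

Let $\operatorname{av}_Q$ denote the uniform average over a box $Q$, some of whose sides may be points. Suppose the sides of $Q$ lie between $\rho$ and $2\rho$. On $Q$, a function $h$ is within $C[h]_p\rho^p$ of a polynomial of degree $m$. Since all norms on such polynomials are equivalent,
$$\rho^{|\alpha|}\sup_Q|D^\alpha h|\le C\big(\operatorname{av}_{Q'}|h|+[h]_p\rho^p\big),\qquad|\alpha|\le m,\tag{3}$$
for every box $Q'\subset Q$ with sides at least $c\rho$.

**Lower bound.** In all the lower bounds $X$ is uniform. Call $F$ a *numerator* if it is a product of nonnegative $C^\infty$ functions of the $z_s$, $s\in\mathcal S$, and $\|F-f_0(y_1)\|_{(p)}$ is at most a sufficiently small constant. Set $Z(x)=\int F\,dy$.

Adding a small positive number to each factor and normalizing gives members of $\mathcal F$ that converge to $F/Z$ in $\|\cdot\|_{(p)}$. For fixed $n$, each of our arguments reduces to testing among finitely many distributions, and error probabilities pass to this limit. We may therefore use the functions $F/Z$ as hypotheses.

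Suppose $H=\prod_jH_j$, where each $H_j$ is a nonnegative $C^\infty$ function of $y_1$ and at most $d-1$ other variables, and $H_1=0$ for $y_1\le0.7$. Let $\zeta(y_1)$ rise smoothly from $0$ to $1$ on $[0.6,0.7]$. Then
$$f_0+H=(f_0+H_1)\prod_{j\ge2}(1-\zeta+\zeta H_j),\tag{4}$$
so $f_0+H$ is a numerator when $\|H\|_{(p)}$ is small.

For two numerators, the inequality $Z\log(Z/Z')\ge Z-Z'$ bounds the Kullback–Leibler divergence between the laws of the sample by
$$2n\int\big[F\log(F/F')-F+F'\big]\le2n\int(F-F')^2/F'.\tag{5}$$

Let $b$ be a $C^\infty$ function with values in $[0,1]$, equal to one on $[-1/4,1/4]$ and zero outside $[-1/2,1/2]$. For a vector $v$, set $b_\rho(v)=\prod_lb(v_l/\rho)$. Fix a set $s$ of $d$ coordinates that includes $y_1$. Choose $K\asymp\delta^{-d}$ disjoint cubes of side $\delta$, with centers $t_j$, in the part of $[0,1]^s$ where $y_1\ge3/4$. Let $\zeta_1(y_1)$ rise smoothly from $0$ to $1$ on $[0.7,0.75]$. For $\delta^p\le A\le\rho^p\le1$ and $\omega\in\{0,1\}^K$, set
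$$F_\omega=f_0(y_1)+\kappa\,b_\rho(z_{-s}-\tfrac12)\Big[A\zeta_1(y_1)+\delta^p\sum_j\omega_jb_\delta(z_s-t_j)\Big].\tag{6}$$
By (4), this is a numerator when the constant $\kappa$ is small. Write $f_\omega=F_\omega/Z_\omega$. Let $D_j$ be the box on which $b_\rho(z_{-s}-\frac12)b_\delta(z_s-t_j)$ is required to equal one. Its volume is of order $\delta^d\rho^{L-d}$.

Suppose $\omega$ and $\omega'$ differ in entry $j$ and in at most one other entry. Then $|Z_\omega-Z_{\omega'}|\le2\kappa\delta^{p+1}$. Hence, for small $\delta$, using (5),
$$|f_\omega-f_{\omega'}|\ge\kappa\delta^p/4\ \text{ on }D_j,\qquad \mathrm{KL}\le C\kappa n\delta^{2p+d}\rho^{L-d}/A.\tag{7}$$
Apply Fano's lemma to the $K$ unit vectors $\omega$ in the two cases

- $\rho=A=1$ and $\delta^{2p+d}=n^{-1}\log n$;
- $\rho=\delta$, $A=\delta^p$ and $\delta^{p+L}=n^{-1}\log n$.

In both, the divergences are at most $C\kappa\log n$ and $\log K\ge c\log n$. For small $\kappa$ we get $R_\infty\ge c\delta^p$, as required.

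**Upper bound.** For fixed $n$, the risk of a bounded estimate is continuous in $f$ under uniform convergence. Thus, here and in Section 5, we may replace $\mathcal F$ by a countable dense subset. This settles questions of measurability.

When $1/\delta$ is an integer, the cubes of the regular partition with side $\delta$ are called *cells*.

LEMMA 1. *Suppose $n\delta^M/\log n\to\infty$. Outside an event of probability at most $1/n$, determined by the $X_i$, each cell of $[0,1]^M$ contains at most $Cn\delta^M$ of the $X_i$, and there is a kernel $K_1(x,x')$ with the following properties. It depends only on the $X_i$, vanishes unless $x$ and $x'$ share a cell, is bounded by $C\delta^{-M}$, and satisfies*
$$\Big|n^{-1}\sum_iK_1(x,X_i)h(X_i)-h(x)\Big|\le C[h]_p\delta^p\quad\text{for all }x\text{ and }h.$$

PROOF. On a cell, let $P(x)$ be the vector of monomials of degree at most $m$ in the rescaled coordinates. Set $\Gamma=(n\delta^M)^{-1}\sum P(X_i)P(X_i)^t$, summing over the $X_i$ in the cell. By Condition 1, Bernstein's inequality and a union bound, all these matrices have eigenvalues in $[c,C]$ with the stated probability. The kernel $\delta^{-M}P(x)^t\Gamma^{-1}P(x')$ reproduces polynomials of degree $m$, and Taylor's theorem finishes the proof. □

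Choose $\delta\asymp(n^{-1}\log n)^{1/\max(2p+d,\,p+L)}$ and set $\varepsilon=\delta^p$. Checking the two endpoints shows that
$$n^{-1}\log n\le C\delta^{2p+d}\rho^{L-d-p},\qquad\delta\le\rho\le1.\tag{8}$$
Let $K_2(y,y')$ be the kernel of the Lebesgue projection onto piecewise polynomials of degree $m$ on the cells of $[0,1]^N$. Set
$$\tilde f(z)=n^{-1}\sum_iK_1(x,X_i)K_2(y,Y_i).$$
Write $g^\#(z)$ for the supremum of $g$ over the cell containing $z$. A *$\rho$-slice* is a box in which at most $d$ sides are points and the other sides have length at least $\rho$.

Let $c_0\le1/(8B)$ be a small constant, specified in the proof of Lemma 4. Call $g\in\mathcal F$ *compatible* if both of the following hold:

(a) $|\tilde f-g|\le C_1\sqrt{\varepsilon(g^\#+\varepsilon)}$ everywhere.

(b) $|\operatorname{av}_\Sigma(\tilde f/g-1)|\le C_1\varepsilon/\rho^p$ whenever $\delta\le\rho\le1$ and $\Sigma$ is a $\rho$-slice on which $g\ge c_0\max(g^\#,\rho^p)$.

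LEMMA 2. *If $C_1$ is large enough, the true $f$ is compatible with probability at least $1-2/n$.*

PROOF. Condition on the $X_i$, on the good event of Lemma 1. The mean of $\tilde f$ is $f+O(\varepsilon)$ uniformly. For a measure $W$, the statistic $\int\tilde f\,dW$ is a sum of independent terms bounded by $C(n\delta^L)^{-1}\max_IW(I)$, where $I$ ranges over the cells. Its variance is at most
$$C(n\delta^L)^{-1}\sum_IW(I)^2\sup_If.$$
Take $W$ to be a point mass. Since $\log n/(n\delta^L)\le C\varepsilon$, Bernstein's inequality gives (a) at that point.

For (b), take $W$ to be the uniform distribution on $\Sigma$ divided by $f$. Then $W(I)\le C\rho^{-p}(\delta/\rho)^{L-d}$ and $\sum_IW(I)\sup_If\le1/c_0$. The variance and the individual terms are therefore bounded by
$$v=C(n\delta^L)^{-1}\rho^{-p}(\delta/\rho)^{L-d}.$$
By (8), $v\log n\le C(\varepsilon/\rho^p)^2$. The bias is $O(\varepsilon/\rho^p)$, so Bernstein's inequality gives (b) for this slice.

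By increasing $C_1$, each failure probability can be made smaller than any given power of $1/n$. As long as the fixed coordinates remain in the same cells, the statistics are Hölder functions of the point, or of the endpoints of the slice, with constants polynomial in $n$. A union bound over a net of polynomial size completes the proof. □

LEMMA 3. *Given boundedly many polynomials $P_j$ of degree at most $m$ on a box, there is a sub-box, scaled by a fixed factor $c$, on which $|P_j|\ge c\|P_j\|_\infty$ for every $j$.*

PROOF. Rescale to the unit cube. By compactness, $\|\prod P_j\|_\infty\ge c\prod\|P_j\|_\infty$. At a point maximizing $|\prod P_j|$, each nonzero factor is therefore at least a fixed fraction of its norm. The claim follows because $P_j$ has Lipschitz constant at most $C\|P_j\|_\infty$. □

LEMMA 4. *If $f$ and $g$ are compatible, then $\|f-g\|_\infty\le C\varepsilon$.*

PROOF. Applying (a) to both functions gives first $g^\#\le C(f^\#+\varepsilon)$, and then
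$$|f-g|\le C\sqrt{\varepsilon(f^\#+\varepsilon)}.\tag{9}$$
Set $u=\log(g/f)$. Let $\Sigma$ be a $\rho$-slice on which $f\ge4c_0\max(f^\#,\rho^p)$, where $\rho^p/\varepsilon$ exceeds a large constant. By (9), $g\ge f/2$ and $g^\#\le2f^\#$ on $\Sigma$, so (b) applies to both functions. By (a), both $\tilde f/f-1$ and $\tilde f/g-1$ are $O(\sqrt{\varepsilon/\rho^p})$ there. Expanding $u=\log(\tilde f/f)-\log(\tilde f/g)$ gives
$$|\operatorname{av}_\Sigma u|\le C\varepsilon/\rho^p.\tag{10}$$

Fix a cell of $[0,1]^M$. Every density on $[0,1]^N$ reaches the value one, and $\mathcal F$ is equicontinuous. Hence there are a constant $\rho_0$ and a cube $V$ of side $\rho_0$ such that $f\ge1/2$ whenever $y\in V$ and $x$ is within $\rho_0$ of the cell in each coordinate. For such $x$, set $\bar u(x)=\operatorname{av}_Vu(x,\cdot)$. By (9), $g\ge1/4$ on the same region, so $\bar u$ has bounded Hölder norm.

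For each $y'$, the function $u(x,y)-u(x,y')$ is a sum of functions of at most $d$ coordinates of $z$. Its mixed differences in more than $d$ coordinates vanish. Consequently $v=u-\bar u$ satisfies
$$v(z)=\sum_{\#t\le d}\ \sum_{s\subset t}(-1)^{\#t-\#s}\,v(z_s,w_{-s})\tag{11}$$
for all $z$ and $w$ in its domain.

Now let $I$ be a cell of $[0,1]^L$ lying over the fixed cell, and put $A=\sup_If$. We claim that
$$|g-e^{\bar u}f|\le C\varepsilon\quad\text{on }I.\tag{12}$$
If $A$ is at most a constant multiple of $\varepsilon$, this follows from (9). We may thus assume that $A/\varepsilon$ exceeds a large constant.

Choose a cube $Q\supset I$, made up of cells, with side between $c_1A^{1/p}/2$ and $c_1A^{1/p}$. Take $c_1$ small enough that this side is below $\rho_0$. There is a polynomial $P$ with $|f-P|\le Cc_1^pA$ on $Q$. Apply Lemma 3 on $I\times Q$ to the polynomials $P(z_s,w_{-s})$, $\#s\le d$, each of which has norm at least $A/2$. For small $c_1$ we obtain cubes $I'\subset I$ and $Q'\subset Q$, of fixed relative size, such that
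$$f(z_s,w_{-s})\ge c_2\sup_{I_s\times Q_{-s}}f\ge c_2\max\{A,\,f^\#(z_s,w_{-s})\},\qquad z\in I',\ w\in Q'.$$
Here $c_2$ depends only on $m$ and $L$. We take $c_0\le c_2/4$.

Fix $z\in I'$ and average (11) over $w\in Q'$. Let $\rho$ be the side of $Q'$, so that $cA\le\rho^p\le A$. Each term involving $u$ becomes an average over a $\rho$-slice to which (10) applies. So does each term involving $\bar u$, because $f\ge1/2$ on the corresponding slice. Thus $|v|\le C\varepsilon/A$ on $I'$, and $|g-e^{\bar u}f|\le C\varepsilon$ there. The function $g-e^{\bar u}f$ has bounded Hölder norm, so (3) extends the bound to $I$. This proves (12).

Integrating (12) over $y$ gives $|1-e^{\bar u(x)}|\le C\varepsilon$. Together with (12), this proves the lemma. □

Let $\hat f$ be a compatible member of $\mathcal F$ if there is one, and a fixed member otherwise. By Lemmas 2 and 4,
$$P\big(\|\hat f-f\|_\infty>C\varepsilon\big)\le2/n.\tag{13}$$
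This completes the proof of Theorem 1.

## 4. Proof of Theorem 2

**Lower bounds.** After a reflection, we may assume that the first coordinate of $y_0$ is at most $1/2$. Then $F(z_0)/Z(x_0)>1$ for every numerator $F$.

With $s$ as in (6) and $\delta=n^{-1/(2p+d)}$, compare the numerators $f_0$ and $f_0[1+\kappa\delta^pb_\delta(z_s-z_{0,s})]$. By (5) their divergence is at most $C\kappa^2$, and so $R_{\rm den}\ge cn^{-p/(2p+d)}$.

For the main bound, define $\rho$ and $\delta$ by
$$n\rho^{p+M+1}=1,\qquad n\delta^{2p+M}=\rho^p.\tag{14}$$
Then $\delta^p=n^{-\gamma}$ and $\delta=\rho^{1+1/(2p+M)}$. In particular, $\delta=o(\rho)$ and $\rho^{p+1/2}=o(\delta^p)$.

Choose $K\asymp1/\rho$ disjoint closed intervals of length $\rho$ in $[3/4,1]$, with centers $t_j$. For $\sigma\in\{0,1\}$ and $\omega\in\{0,1\}^K$, set
$$F_{\sigma\omega}=f_0(y_1)+\kappa\sum_jb_\rho(y_1-t_j)\big[\omega_j\rho^pb_\rho(x-x_0)+\sigma(1-\omega_j)\delta^pb_\delta(x-x_0)\big].$$
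The added term has Hölder norm at most $C\kappa$. To put it in the form (4), let $\xi(y_1)\in[0,1]$ be smooth and equal to $\omega_j$ on the $j$th interval. Take the factor involving $x_l$ to be
$$\xi\, b_\rho(x_l-x_{0l})+(1-\xi)\,b_\delta(x_l-x_{0l}).$$
The remaining factor depends on $y_1$ alone. Thus $F_{\sigma\omega}$ is a numerator. Let the $\omega_j$ be independent fair Bernoulli variables.

LEMMA 5. *For small $\kappa$, the laws of the sample under $\sigma=0$ and $\sigma=1$, each averaged over $\omega$, have total variation distance at most $1/2$.*

PROOF. A Poisson process with intensity $2nF_{\sigma\omega}/Z_{\sigma\omega}$ yields a sample of size $n$ with probability tending to one. It therefore suffices to bound the distance between the Poisson mixtures by $1/3$.

Set $\bar Z=EZ_{0\omega}$. Replacing $Z_{\sigma\omega}$ by $\bar Z$ changes the law of the process by a squared Hellinger distance whose expectation over $\omega$ is at most
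$$Cn\,E\int(Z_{\sigma\omega}-\bar Z)^2dx\le Cn\big(\rho^{2p+M+1}+\delta^{2p+M}\big)=2C\rho^p\to0.$$
After this replacement, the parts of the process over the different intervals are independent under either mixture. The rest of the process does not depend on $\sigma$ or $\omega$.

Consider one interval. Let $\lambda_1$ and $\lambda_2$ be the intensities produced there by the wide and the narrow bump, and write $|\lambda|=\int\lambda$. By (14),
$$\lambda_2\le\lambda_1,\qquad|\lambda_1|\le C,\qquad v:=\int\lambda_2^2/\lambda_1\le C\kappa n\rho^{1-p}\delta^{2p+M}=C\kappa\rho.$$
Let $\Pi_\lambda$ denote the Poisson law with intensity $\lambda$. The two mixtures on this interval are $(\Pi_{\lambda_1}+\Pi_0)/2$ and $(\Pi_{\lambda_1}+\Pi_{\lambda_2})/2$. We use the identity
$$\int\frac{d\Pi_\lambda\,d\Pi_{\lambda'}}{d\Pi_{\lambda_1}}=\exp\Big(|\lambda_1|-|\lambda|-|\lambda'|+\int\lambda\lambda'/\lambda_1\Big).$$
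It shows that the chi-squared divergence of the second mixture from the first is at most
$$\frac12\int\frac{(d\Pi_{\lambda_2}-d\Pi_0)^2}{d\Pi_{\lambda_1}}=\frac{e^{|\lambda_1|}}2\Big[e^{-2|\lambda_2|}(e^v-1)+(1-e^{-|\lambda_2|})^2\Big]\le Cv,$$
since $|\lambda_2|^2\le v|\lambda_1|$. Over all the intervals, the divergence is at most $(1+C\kappa\rho)^K-1\le e^{C\kappa}-1$. This is small when $\kappa$ is small. □

The integrals $\int F_{\sigma\omega}(x_0,y)\,dy$ and $\int y_1F_{\sigma\omega}(x_0,y)\,dy$ have standard deviations $O(\rho^{p+1/2})=o(\delta^p)$. On average, changing $\sigma$ from zero to one adds mass of order $\delta^p$, located in $y_1\ge3/4$, at the point $x_0$. After normalization this lowers $f(z_0)$ by at least $c\delta^p$. It also raises the conditional mean, which was at most $0.6+o(1)$, by at least $c\delta^p$.

Thus, under the two priors, each target concentrates around two values separated by $c\delta^p$. Lemma 5 now gives both lower bounds of order $n^{-\gamma}$.

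**Upper bounds.** Let $N=1$, $d=2$ and $M>p+1$. Set
$$\eta=(n^{-1}\log n)^{1/(p+M+1)},\qquad\delta_*=(\eta^p/n)^{1/(2p+M)}.$$
Then $\delta_*^p\le n^{-\gamma}(\log n)^{1/6}$. Take $\delta\asymp\delta_*$ for the mean and $\delta\asymp\max(\delta_*,n^{-1/(2p+2)})$ for the density. In either case Lemma 1 applies, and
$$\eta^2\le\delta\le\eta,\qquad\eta^p/(n\delta^M)\le C\delta^{2p}.\tag{15}$$

We may suppose that two independent samples of size $n$ are available. By (13), the first yields $g\in\mathcal F$ with $\|g-f\|_\infty\le C\eta^p$, except with probability $2/n$. Condition on such a $g$.

Let $Q_\rho=\{x\in[0,1]^M:\max_l|x_l-x_{0l}|\le\rho\}$. Using $g$, choose an interval $V$ of fixed length $\rho_0$ such that $g\ge1/2$ on $Q_{\rho_0}\times V$. For $x\in Q_{\rho_0}$, define
$$G_f(x)=\exp\operatorname{av}_V\log f(\cdot\mid x),\qquad r=f/G_f,\qquad\bar r=g/G_g,\qquad\Delta=r-\bar r.$$
The functions $r$ and $\bar r$ have bounded Hölder norms, and $|\Delta|\le C_2\eta^p$. The normalizing function cancels in these ratios. Hence, for fixed $y$, each of $r$ and $\bar r$ is a product of functions of the individual $x_l$. Set
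$$\tau(\rho)=(\eta/\rho)^M+(\delta/\rho)^{M-1}.$$
Since $M-1>p$, we have $\rho^p\tau(\rho)\le2\eta^p$ for $\rho\ge\eta$.

LEMMA 6. *For each $y$ there are $\rho=\rho(y)\in[\eta,\rho_0/2]$ and a signed measure $W_y$ on $Q_\rho$, both determined by $g$, such that:*

(i) *$f(y\mid x)$ and $\bar r(x,y)$ are at most $C\rho^p$ for $x\in Q_{2\rho}$;*

(ii) *$W_y$ has total variation at most $C$, and $|W_y|(I)\le C\tau(\rho)$ for every cell $I$;*

(iii) *$|\Delta(x_0,y)-\int\Delta(x,y)\,W_y(dx)|\le C\delta^p$.*

PROOF. Suppress $y$. Among the numbers $\rho=2^{-j}\rho_0\ge\eta$, $j\ge1$, choose the largest for which $\operatorname{av}_{Q_\rho}\bar r\ge2C_2\rho^p$. If there is none, choose the smallest number in the list and let $W_y$ be the point mass at $x_0$; then (ii) and (iii) are immediate. In both cases, either $j=1$ or $2\rho$ fails the criterion. Thus (i) follows from (3).

Suppose now that the criterion holds. Let $a$ be the average of $r$ over $Q_\rho$, and let $a_l(x_l)$ be its average over the section of $Q_\rho$ with $x_l$ fixed. Define $\bar a$ and $\bar a_l$ in the same way from $\bar r$. Both $a$ and $\bar a$ are of order $\rho^p$. The product structure gives
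$$r=a^{1-M}\prod_la_l,\qquad\bar r=\bar a^{1-M}\prod_l\bar a_l.$$
The first-order part of the difference is
$$\mathcal L\Delta=(1-M)\frac{\bar r}{\bar a}(a-\bar a)+\sum_l\Big(\prod_{k\ne l}\frac{\bar a_k}{\bar a}\Big)(a_l-\bar a_l).$$
This is linear in $\Delta$, with bounded coefficients determined by $g$.

On $Q_\rho$, use the norm $\|h\|_*=\|h\|_\infty+\eta^p[h]_p$. By (3) on boxes of side $\eta$ and the product rule, $\|hh'\|_*\le C\|h\|_*\|h'\|_*$. Also,
$$\|\bar a_l\|_*\le C\rho^p,\qquad\|a_l-\bar a_l\|_*+|a-\bar a|\le C\eta^p.$$
Expanding the product therefore gives $\|\Delta-\mathcal L\Delta\|_*\le C\eta^{2p}/\rho^p$, and hence
$$[\Delta-\mathcal L\Delta]_p\le C(\eta/\rho)^p.\tag{16}$$

The remainder can thus be smoothed with the larger bandwidth $h=\delta\rho/\eta\in[\delta,\rho]$. Let $S_h$ denote integration against a kernel on $Q_h$ that is bounded by $Ch^{-M}$ and reproduces polynomials of degree $m$ at $x_0$. Let $S_0$ denote evaluation at $x_0$. Define
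$$W_y=S_h+(S_0-S_h)\mathcal L.$$
The error in (iii) equals $(S_0-S_h)(\Delta-\mathcal L\Delta)$, which is $O(\delta^p)$ by (16).

The measure $S_h$ has variation at most $C(\delta/h)^M=C(\eta/\rho)^M$ on a cell. The second part of $W_y$ is a signed mixture, of bounded total weight, of the uniform distributions on $Q_\rho$ and its sections. Each of these gives a cell mass at most $(\delta/\rho)^{M-1}$. This proves (ii). □

Let $k$ be a function with $\int|k|\le C$. We estimate $\int k(y)r(x_0,y)\,dy$. Since $\bar r$ is known, it suffices to treat $\Delta$. We have $G_f/G_g=\operatorname{av}_V(f/g)+O(\eta^{2p})$, and so
$$\Delta(x,y)=\frac{f(y\mid x)}{G_g(x)}-\bar r(x,y)\operatorname{av}_V\frac{f(\cdot\mid x)}{g(\cdot\mid x)}+O(\eta^{2p}).$$
By (15) and Lemma 6,
$$\int k(y)\Delta(x_0,y)\,dy=\iint f(y\mid x)\,U_y(dx)\,dy+O(\delta^p),$$
where
$$U_y(dx)=\frac{k(y)W_y(dx)}{G_g(x)}-\frac{1_V(y)}{\rho_0\,g(y\mid x)}\int k(y')\,\bar r(x,y')\,W_{y'}(dx)\,dy'.$$
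The second measure in this expression has bounded total variation, and variation at most $C\eta^p$ on each cell.

From the second sample, form $n^{-1}\sum_i\int K_1(x,X_i)\,U_{Y_i}(dx)$. Given the $X_i$, on the good event of Lemma 1, its bias for the double integral is $O(\delta^p)$. Its variance is at most
$$\frac C{n\delta^M}\int\sum_I|U_y|(I)^2\sup_{x\in I}f(y\mid x)\,dy\le\frac C{n\delta^M}\Big[\int k(y)^2\rho(y)^p\tau(\rho(y))\,dy+\eta^p\Big].\tag{17}$$
For $k(y)=1$ and $k(y)=y$, this is $O(\delta^{2p})$ by (15).

For the density, also take $k$ to be a kernel of bandwidth $\delta$ that reproduces polynomials of degree $m$ at $y_0$. Then $\int k(y)r(x_0,y)\,dy=r(z_0)+O(\delta^p)$. Because $f(z_0)\ge1$, Lemma 6(i) gives $\rho(y)\ge c$ on the support of $k$. Thus (17) is at most
$$C\Big[\frac{\eta^p}{n\delta^M}\cdot\frac{\eta^{M-p}}\delta+\frac1{n\delta^2}+\delta^{2p}\Big]\le C\delta^{2p}.$$
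Here we used $\eta^{M-p}\le n^{-1/(2p+2)}$, which holds because $(M-p)(2p+2)>p+M+1$.

The two targets are $r(z_0)$ and $\int y\,r(x_0,y)\,dy$, each divided by $\int r(x_0,y)\,dy=1/G_f(x_0)\ge1/B$. Take the ratios of the corresponding estimates, with the denominator truncated below at $1/B$ and the result truncated to $[0,B]$. Their mean squared errors are $O(\delta^{2p}+1/n)$. This completes the proof of Theorem 2.

## 5. Proof of Theorem 3

**Lower bounds.** Apply Assouad's argument to (6), restricting the loss to the disjoint boxes $D_j$. When $n\delta^{2p+d}\rho^{L-d}/A=1$, (7) gives
$$R_q^q\ge c\,\delta^{pq}\rho^{L-d}.$$
The choice $\rho=A=1$ gives $R_q\ge cn^{-p/(2p+d)}$. The choice $\rho=\delta$, $A=\delta^p$ gives (2).

Finally, take $\rho=1$ and $A=\delta^p$, so that $n\delta^{p+d}=1$. On $D_j$ the densities are of order $\delta^p$, and changing $\omega_j$ changes the log-density by at least $c$. Hence $R_{\log}^2\ge c\delta^p=cn^{-p/(p+d)}$.

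**Upper bounds.** The components $\varphi_s$ obey no common smoothness bound, so we do not approximate them by splines. We interpolate $f$ itself, and use the log-linear structure only at the interpolation nodes.

LEMMA 7. *For $0<\varepsilon\le2B$ there is a class of sets $\mathcal A_\varepsilon$, of Vapnik–Chervonenkis dimension at most $C\varepsilon^{-d/p}$, with the following property. For all $f,g\in\mathcal F$ and $A\ge\varepsilon$, some $S\in\mathcal A_\varepsilon$ satisfies*
$$\{f-g>\varepsilon,\ f\le A\}\subset S\subset\{f-g>\varepsilon/2,\ f\le2A\}.$$

PROOF. Divide $[0,1]$ into $J$ equal intervals and place $m+1$ Gauss–Legendre nodes in each. Let $w_y>0$ be the product quadrature weights on $[0,1]^N$. Let $\theta$ consist of one positive array $\theta_s$ on the nodes of $[0,1]^s$ for each $s\in\mathcal S$, so that it has at most $CJ^d$ entries. At the nodes, set
$$\Psi_\theta=\prod_s\theta_s,\qquad G_\theta(x,y)=\Psi_\theta(x,y)\Big/\sum_{y'}w_{y'}\Psi_\theta(x,y').$$
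Extend $G_\theta$ by tensor polynomial interpolation on each cell.

If $\theta_s=e^{\varphi_s}$, then at the nodes $G_\theta=f/\sum_{y'}w_{y'}f(y'\mid x)$, and the denominator is $1+O(J^{-p})$. Hence $\|G_\theta-f\|_\infty\le\varepsilon/8$ for a suitable $J\asymp\varepsilon^{-1/p}$. The sets
$$\{G_\theta-G_{\theta'}>3\varepsilon/4,\ G_\theta\le A+\varepsilon/8\}$$
therefore satisfy the required inclusions.

For fixed $z$, $G_\theta(z)$ is a rational function of $\theta$ of bounded degree with positive denominator. Membership of $z$ in such a set is thus determined by the signs of two polynomials of bounded degree in $k\le CJ^d$ parameters. Any $l\ge k$ such polynomials have at most $(Cl/k)^k$ sign patterns [Warren (1968); see Goldberg and Jerrum (1995)]. A shattered set consequently has at most $Ck$ points. □

Only countably many of these sets are needed, and we retain those and the empty set. Let $\nu$ be the product of the law of $X$ with Lebesgue measure in $y$. Set $\phi(t)=t\log(e+1/t)$, an increasing function.

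LEMMA 8. *Given weights $w_{\varepsilon,A}\ge0$ for finitely many pairs $0<\varepsilon\le A\le2B$, there is an estimate $\hat f\in\mathcal F$ such that*
$$E\sum w_{\varepsilon,A}\,\nu\{|\hat f-f|>\varepsilon,\ \max(\hat f,f)\le A\}\le C\sum w_{\varepsilon,A}\,\phi\Big(\frac A{n\varepsilon^{2+d/p}}\Big)+\frac Cn.$$

PROOF. Let $P$ be a probability measure and $P_n$ its empirical measure. Consider a countable class of sets of Vapnik–Chervonenkis dimension at most $v\ge1$, all contained in a set of probability at most $a$. The maximal inequality of Chernozhukov, Chetverikov and Kato (2014, Corollary 5.1) and the concentration inequality of Bousquet (2002) give, with probability at least $1-e^{-t}$,
$$\sup_{PS\le\sigma}|P_nS-PS|\le C\big(\sqrt{\sigma H/n}+H/n\big),\qquad H=v\log(e+a/\sigma)+t.$$
For $0<\alpha\le1$, apply this with $\sigma=2^jv/(n\alpha^2)$ and with $t+j$ in place of $t$, for $j\ge0$. Bound the right side by $\alpha\sigma/4+CH/(n\alpha)$ and integrate over $t$. The result is
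$$E\sup_S\big(|P_nS-PS|-\alpha PS\big)\le\frac{Cv}{n\alpha}\log\Big(e+\frac{na\alpha^2}v\Big).\tag{18}$$

Now let $P$ be the law of $(X,Y)$. Let $\nu_n$ be the product of the empirical law of the $X_i$ with Lebesgue measure. Define
$$T_{\varepsilon,A}(g)=\sup\Big\{\Big|P_nS-\int_Sg\,d\nu_n\Big|-\frac\varepsilon8\nu_nS:\ S\in\mathcal A_\varepsilon,\ S\subset\{g\le2A\}\Big\},$$
$$U_\varepsilon=\sup_{S\in\mathcal A_\varepsilon}(\nu S-2\nu_nS).$$
Put $t=A/(n\varepsilon^{2+d/p})$. The measure $\nu_n$ is the conditional expectation, given the $X_i$, of an empirical measure from $\nu$. Jensen's inequality and (18) with $\alpha=1/2$ therefore give $EU_\varepsilon\le C\phi(\varepsilon^{-d/p}/n)\le C\phi(t)$.

Likewise, $\int_Sf\,d\nu_n$ is the conditional expectation of $P_nS$. For $S\subset\{f\le2A\}$ we have $\nu_nS\ge PS/(4A)-U_\varepsilon/2$. Applying (18) with $a=2A$ and $\alpha=\varepsilon/(64A)$ gives
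$$ET_{\varepsilon,A}(f)\le C\varepsilon\phi(t).$$

Let $S$ be supplied by Lemma 7 for $f$ and $g$, in either order. Both functions are at most $2A$ on $S$, and their difference there has one sign and exceeds $\varepsilon/2$ in absolute value. Thus $\varepsilon\nu_nS\le4[T_{\varepsilon,A}(f)+T_{\varepsilon,A}(g)]$. It follows that
$$\nu\{|g-f|>\varepsilon,\ \max(g,f)\le A\}\le\frac{16}\varepsilon\big[T_{\varepsilon,A}(f)+T_{\varepsilon,A}(g)\big]+2U_\varepsilon.$$
Choose $\hat f$ to minimize $\sum w_{\varepsilon,A}T_{\varepsilon,A}(g)/\varepsilon$ over $g\in\mathcal F$ to within $1/n$, and take expectations. □

For $L_q$, set $\varepsilon_n=n^{-p/(2p+d)}$. Use $A=B$, the values $\varepsilon=2^{-j}B\ge\varepsilon_n$ with $j\ge0$, and the weights $\varepsilon^q$. Lemma 8 gives
$$E\int|\hat f-f|^qd\nu\le C\varepsilon_n^q+C\sum_\varepsilon\varepsilon^q\phi\big(B(\varepsilon_n/\varepsilon)^{2+d/p}\big)+C/n.$$
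This is $O(\varepsilon_n^q)$ when $q<2+d/p$, with a constant that may also depend on $q$. Condition 1 allows us to replace $\nu$ by Lebesgue measure.

For the log-density, set $\eta=n^{-p/(p+d)}$ and $\hat\varphi=\log(\hat f+\eta)$. Let $A$ range over the numbers $2^j\eta\le2B$, $j\ge0$. At a given point, take the smallest such $A\ge\max(\hat f,f)$. Since $f\log^2(1+\eta/f)\le\eta$,
$$f(\hat\varphi-\varphi)^2\le2\eta+2f\log^2\frac{\hat f+\eta}{f+\eta}\le2\eta+C\frac{(\hat f-f)^2}A\log^2\frac{eA}\eta.$$
Set $\varepsilon_A=(A/n)^{p/(2p+d)}$, which is at most $A$. Apply Lemma 8 with the values $\varepsilon=2^{-i}A\ge\varepsilon_A$, $i\ge0$, and the weights $(\varepsilon^2/A)\log^2(eA/\eta)$. Summing first over $\varepsilon$, and including the errors smaller than $2\varepsilon_A$, we obtain
$$E\|\hat\varphi-\varphi\|^2\le C\eta+C\sum_A\frac{\varepsilon_A^2}A\log^2\frac{eA}\eta.$$
Since $\varepsilon_A^2/A=\eta(\eta/A)^{d/(2p+d)}$, the right side is $O(\eta)$. This completes the proof of Theorem 3, in which the constants for $R_q$ may depend on $q$ as well.
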